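# Fine-Grained Computation of Graph VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coudert, Csikós, Ducoffe and Viennot gave a practical algorithm for computing the VC-dimension $d$ of a graph with $n$ vertices and maximum degree $\Delta$, with a stated worst-case bound of $O(n^d\Delta)$. We study how far this bound can be improved when $d$ is fixed. Our main contribution is a reduction, for every $d\ge7$, from finding a clique of size $2d+2$ among $N$ vertices to deciding whether a graph on $O(N^2)$ vertices has VC-dimension at most $d$. Hence combinatorial algorithms need time $n^{d+1-o(1)}$ under the combinatorial $k$-Clique hypothesis. With no hypothesis, monotone circuits for the induced-subgraph version of the problem need size $n^{d+1-o(1)}$. Both bounds are tight. The original algorithm can take time $\Omega(n^{d+2})$, but for $d\ge3$ we give a combinatorial algorithm running in time $\tilde O(\min\{n^d\Delta,n\Delta^{d+1}\})$. For large $d$ and every $\Delta=n^\gamma$ with $0<\gamma\le1$, it is optimal among combinatorial algorithms up to a factor $\Delta^{O(\log d/d)}$, under the same hypothesis. Finally, some restriction on the algorithms is necessary: using the recent algebraic algorithms for hypercliques, we solve the decision problem in randomized time $O(n^{d+1-\varepsilon_d})$, with $\varepsilon_d>0$, for every $d\ge3$.

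**Keywords:** VC-dimension, graph, fine-grained complexity, lower bound

## 1 Introduction

The VC-dimension [21] measures how many points a set system can separate in all possible ways. It controls sample sizes in learning theory and crossing numbers in computational geometry [9, 22]. Applied to the closed neighborhoods of a graph, it is a parameter under which problems such as diameter computation can be solved faster in several graph classes [13].

Computing it is LOGNP-complete for set systems [20] and for graphs [19], and it is W[1]-hard in both settings [10, 11]. Nevertheless, Coudert, Csikós, Ducoffe and Viennot [10] computed it on networks with millions of vertices, and found values between 3 and 8. Their algorithm grows shattered sets one vertex at a time and prunes the search by counting traces. They state a worst-case bound of $O(n^d\Delta)$ and describe it as pessimistic. Since $d$ is small in practice, it is natural to ask for the best exponent for each fixed $d$.

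Earlier results do not determine this exponent. Drange, Greaves, Muzi and Reidl [12] compute the VC-dimension of $k$-degenerate graphs in time $n^{\lceil\log k+1\rceil}k^{O(k)}$. Foucaud, Gahlawat, Mc Inerney and Tale [16] study other structural parameters. For large $d$, rectangular matrix multiplication gives time $n^{d+1+o(1)}$, as it does for dominating sets [14]. The reductions of [10, 11, 12] encode one clique vertex per shattered vertex and create a vertex for each edge, so they lose a factor of two in the exponent on dense inputs. Moreover, the running-time lower bounds of [12, 16] rest on hypotheses such as the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [1, 15] for an account). For this reason, we state our lower bounds as reductions, and we also prove one that needs no hypothesis.

**Our Contributions.** Throughout, $d$ is fixed. Our *main contribution* is a reduction from clique detection that loses nothing in the exponent (Theorem 1). It applies to every $d\ge7$, which covers 8 of the 25 graphs studied in [10]. It rules out combinatorial algorithms with running time $O(n^{d+1-\varepsilon})$ under the combinatorial $k$-Clique hypothesis. It also gives an unconditional lower bound for monotone circuits, which we match up to logarithmic factors (Theorem 2). For large $d$, a second construction extends the conditional bound to all polynomial degree bounds (Theorem 3).

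We then turn to upper bounds. The algorithm of [10] does not meet its stated bound in the worst case, because the analysis omits the calls that are pruned (Proposition 1). We show that for $d\ge3$ a different combinatorial algorithm meets it up to logarithmic factors, and improves on it for sparse graphs (Theorem 5). The bound $n^d\Delta$ is thus attainable, and for $d\ge7$ and $\Delta=\Theta(n)$ it is conditionally optimal for combinatorial algorithms.

Finally, we place the unrestricted problem between two hyperclique problems (Theorems 4 and 6). Together with the recent refutation of the Hyperclique Hypothesis [3, 8, 15], this gives an exponent strictly below $d+1$ for every $d\ge3$. We know of no earlier algorithm with such an exponent.

Several ingredients come from earlier work. Supplying most traces for free goes back to Downey, Evans and Fellows [11]. Letting some vertices encode tuples while others check edges is the method of Bringmann and Slusallek [7] for subgraph isomorphism. The additional difficulty here is that no vertex has a prescribed role, so every unintended shattered set must be excluded. Our algorithms use the low-crossing orders of Welzl and Chazelle [9, 22], which have been applied to other problems in [5, 13]. Lower bounds for other problems on inputs of bounded VC-dimension appear in [1].

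**Organization.** Section 2 fixes the notation. Section 3 contains the lower bounds, with two proofs deferred to Appendix A. Section 4 collects the bounds used by the algorithms of Section 5.

## 2 Definitions and notation

Let $G=(V,E)$ have $n$ vertices and $m$ edges, and let $N[v]$ be the closed neighborhood of $v$. As in [10], we put $\deg(v)=|N[v]|$, and $\Delta$ is the maximum of these values. The *trace* of $v$ on $X\subseteq V$ is $N[v]\cap X$. The set $X$ is *covered* if $X$ itself is a trace, and *shattered* if all its subsets are traces. The largest size of a shattered set is $\mathrm{VCdim}(G)$.

The problem **$d$-VC** asks whether $\mathrm{VCdim}(G)\le d$. We write $D=d+1$ and $[k]=\{1,\dots,k\}$. Logarithms are in base 2. Hidden constants may depend on $d$, and $\tilde O$ hides powers of $\log n$.

An algorithm is called *combinatorial* if it avoids fast matrix multiplication and similar algebraic methods. This customary notion is informal. The *combinatorial $k$-Clique hypothesis* (see [2]) states that, for all $k\ge3$ and $\varepsilon>0$, no such algorithm detects a $k$-clique among $N$ vertices in time $O(N^{k-\varepsilon})$. A *monotone circuit* uses constants and binary AND and OR gates. A *$k$-hyperclique* in an $h$-uniform hypergraph is a set of $k$ vertices all of whose $h$-subsets are edges.

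We use three known results.

**Fact 1** (Haussler [17]). For every $d\ge1$ there is an explicit constant $c_d$ with the following property. Among any $j\ge2$ ranges of a set system of VC-dimension at most $d$ on $W$ points, two differ in at most $c_dW/j^{1/d}$ points.

**Fact 2** (Alon and Boppana [4]). For fixed $k\ge3$, monotone circuits detecting a $k$-clique among $N$ vertices have size $\Omega(N^k/\log^kN)$.

**Fact 3** (Fischer [15]; see also [3, 8]). For all $k>h\ge3$ there is $\alpha>0$ such that $k$-hypercliques in $h$-uniform hypergraphs on $N$ vertices can be detected in time $O(N^{k-\alpha})$. We allow the algorithm to be randomized with bounded error.

## 3 Fine-grained hardness

Our constructions are bipartite, so we start with the following observation.

**Lemma 1.** *In a bipartite graph, a shattered set $X$ with $|X|\ge4$ lies in one side. Every trace on $X$ of size at least two comes from the other side.*

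*Proof.* Take $v$ with $X\subseteq N[v]$. If $v\notin X$, then $X$ lies in the side opposite to $v$. Otherwise, pick distinct $x,x'\in X\setminus\{v\}$. A vertex whose trace contains $x$ and $x'$ lies in the side of $v$. If its trace also contains $v$, it equals $v$. Thus $\{v,x,x'\}\ne X$ is not a trace, a contradiction. The second statement holds because each side is a stable set. ∎

**Theorem 1.** *Fix $d\ge7$. From a graph $F$ on $N$ vertices, we can construct in time $O(N^4)$ a bipartite graph $G_F$ on $O(N^2)$ vertices such that $\mathrm{VCdim}(G_F)=d+1$ if $F$ has a clique of size $2d+2$, and $\mathrm{VCdim}(G_F)\le d$ otherwise.*

*Proof.* The $2D$ clique vertices will be indexed by the *positions* $(i,j)\in[D]\times\{1,2\}$. A *test* is a pair of positions $S=\{(i,j),(i',j')\}$ with $i\ne i'$. There are four tests for each pair $\{i,i'\}$, and we give each of them a *label* $Y_S\subseteq[D]$:

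- one receives $\{i,i'\}$;
- one receives $[D]\setminus\{i,i'\}$;
- the other two receive 5-element sets containing $i$ and $i'$.

The 5-element labels can be chosen pairwise distinct by Hall's theorem. Indeed, each test concerned has $\binom{D-2}{3}\ge20$ candidates, and each 5-element set is a candidate for exactly $2\binom52=20$ tests. Since $D-2\ge6$, all labels are then distinct.

One side of $G_F$ consists of the *elements* $(i,a)$, where $i\in[D]$ and $a=(a_1,a_2)$ is an ordered edge of $F$. The elements with first coordinate $i$ form the *part* $A_i$. The other side consists of two kinds of *witnesses*.

- For each $Y\subseteq[D]$ that is not a label, a *free witness* is adjacent to all of $\bigcup_{i\in Y}A_i$.
- For each test $S$ and each map $\rho:S\to V(F)$ whose two values are adjacent, there is a *test witness* $(S,\rho)$. An element $(i,a)$ *fails* it if $a_j\ne\rho(i,j)$ for some $(i,j)\in S$. If $i\in Y_S$, the witness is adjacent to the elements of $A_i$ that do not fail it. If $i\notin Y_S$, it is adjacent to those that fail it.

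The bounds on size and time are immediate. Let $X$ be a shattered set of size $D$.

**Claim 1.** *$X$ consists of elements.*

Otherwise, by Lemma 1, $X$ consists of witnesses and the elements produce at least $2^D-D-1$ traces on it. Fix $i$, and let $s_j$ be the number of witnesses in $X$ whose test contains $(i,j)$. We have $s_1+s_2\le D$. The trace of $(i,a)$ is determined once we know, for $j=1,2$, which of the at most $s_j$ values prescribed at $(i,j)$ equals $a_j$, if any. So $A_i$ produces at most $(1+s_1)(1+s_2)\le(1+D/2)^2$ traces. But $D(1+D/2)^2<2^D-D-1$ for all $D\ge8$; for $D=8$ this reads $200<247$.

**Claim 2.** *$X$ has exactly one element in each part.*

Suppose that $x,x'\in X\cap A_i$ are distinct. The witnesses must produce at least $2^{D-2}-1$ traces that contain $x$ and not $x'$. Such a trace comes from a test witness $(S,\rho)$ with $S=\{(i,j),(i',j')\}$ for some $j,i',j'$.

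Exactly one of $x,x'$ fails this witness, and $Y_S$ determines which one. Hence $S$ determines $\rho(i,j)$. Given $S$, the trace then depends only on which elements of $X\cap A_{i'}$ agree with $\rho(i',j')$. This leaves at most $1+|X\cap A_{i'}|$ possibilities. In total there are at most
$$4\sum_{i'\ne i}\bigl(1+|X\cap A_{i'}|\bigr)\le4(2D-3)$$
such traces. This is less than $2^{D-2}-1$ for all $D\ge8$; for $D=8$ it reads $52<63$. The claim follows.

A set of $D+1$ vertices has a $D$-subset that violates one of the two claims. Thus $\mathrm{VCdim}(G_F)\le D$.

Now let $X$ be any set with one element in each part, and identify its subsets with the subsets of $[D]$. The elements of $X$ assign a vertex $a(i,j)$ of $F$ to each position. The free witnesses produce exactly the traces that are not labels. A test witness $(S,\rho)$ has trace $Y_S$ if $\rho=a|_S$. Otherwise one or two elements of $X$ fail it, and its trace has size

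- $0$ or $1$, if $|Y_S|=2$;
- $3$ or $4$, if $|Y_S|=5$;
- $D-1$ or $D$, if $|Y_S|=D-2$.

None of these is the size of a label, and elements only produce traces of size at most one. Therefore $Y_S$ is a trace if and only if $(S,a|_S)$ is a witness. So $X$ is shattered if and only if $a|_S$ is an edge of $F$ for every test $S$. Since the elements are themselves edges, this says that the $2D$ vertices $a(i,j)$ form a clique. Every clique of size $2D$ arises in this way. ∎

**Corollary 1.** *Under the combinatorial $k$-Clique hypothesis, for all $d\ge7$ and $\varepsilon>0$, no combinatorial algorithm solves $d$-VC in time $O(n^{d+1-\varepsilon})$.*

*Proof.* It would detect cliques of size $2D$ in time $O(N^{2D-2\varepsilon}+N^4)$. ∎

The corollary also covers correct algorithms that are only guaranteed to be this fast when $\mathrm{VCdim}(G)\le d$, since they can be stopped when their time is up.

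For an unconditional statement, we use that deleting vertices never increases the VC-dimension. For a graph $G$, let $f_{G,d}$ be the Boolean function that reads a set $U\subseteq V$ as $n$ bits and equals 1 when $\mathrm{VCdim}(G[U])>d$. This function is monotone.

**Theorem 2.** *Fix $d\ge7$.*

1. *For every large $n$, there is an $n$-vertex graph $G$ of VC-dimension $d+1$ such that every monotone circuit for $f_{G,d}$ has size $\Omega(n^{d+1}/\log^{2d+2}n)$.*
2. *For every $n$-vertex graph $G$ of VC-dimension at most $d+1$, the function $f_{G,d}$ has a monotone circuit of size $O(n^{d+1}\log^{d+1}n)$.*

*Proof of (1).* Take $G=G_{K_N}$ with $N=\Theta(\sqrt n)$, padded with isolated vertices. The padding does not change the VC-dimension, as the free witness of $\emptyset$ is already isolated. For every graph $F$ on the vertices of $K_N$, the graph $G_F$ is an induced subgraph of $G$.

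In a circuit for $f_{G,d}$, set the inputs of the free witnesses to 1 and those of the padding vertices to 0. Replace the input of each element and each test witness by the variable of its edge. By Theorem 1, the resulting monotone circuit detects cliques of size $2D$, and Fact 2 applies. ∎

Part (2) is proved in Section 5.2. The next two theorems are proved in Appendix A. The first takes the maximum degree into account.

**Theorem 3.** *For every sufficiently large $d$, there is $k$ such that the following holds for every $\gamma\in(0,1]$. Suppose that $d$-VC can be solved on graphs of maximum degree at most $\Delta=n^\gamma$ in time*
$$O\Bigl(\min\{n^d\Delta,\ n\Delta^{d+1}\}\cdot\Delta^{-5\log d/d}\Bigr).$$
*Then, by a combinatorial reduction, $k$-cliques can be detected in time $O(N^{k-\varepsilon})$ for some $\varepsilon>0$.*

The second limits what arbitrary algorithms can gain.

**Theorem 4.** *Let $h\ge2$, and let $d$ be sufficiently large in terms of $h$. If $d$-VC can be solved in time $O(n^c)$ with $c\ge2$, then $h(d+1)$-hypercliques in $h$-uniform hypergraphs can be detected in time $O(N^{hc})$.*

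In particular, an exponent of $(1-\varepsilon)(d+1)$ for infinitely many $d$ would give, for every $h$, time $O(N^{(1-\varepsilon)k})$ for infinitely many hyperclique sizes $k$, with $\varepsilon$ independent of $h$.

## 4 Simple bounds

We first explain why the upper bound needs a new algorithm. Algorithm 1 of [10] grows a set $X$ along a fixed vertex order and maintains a lower bound $lb\le d$. For each later vertex $z$, it scans $N[z]$ to update the trace counts. It then discards $X\cup\{z\}$ if some trace occurs fewer than $2^{lb+1-|X\cup\{z\}|}$ times.

**Proposition 1.** *For every $d\ge1$, there are arbitrarily large graphs of VC-dimension $d$ on which this algorithm takes time $\Omega(n^{d+2})$. This holds for every vertex order, even with the ball restriction and the graph reduction of [10].*

*Proof.* Take a fixed graph of VC-dimension $d$. Replace every vertex by a clique of $p$ copies and every edge by a complete bipartite graph, where $p\ge2^d$ is even. The VC-dimension is unchanged and $n=\Theta(p)$. All degrees are at least $2^d$, so no vertex is filtered out or removed by the reduction.

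Let $K_1,\dots,K_d$ be the cliques replacing a shattered set, and split each into an early and a late half according to the order. Pick one vertex from each early half. On the resulting set $X$ and on its subsets, every trace occurs at least $p$ times. Hence the search reaches $X$.

Let $K_j$ be the clique whose late half starts last. Every vertex $z$ of that half comes after $X$. It is a twin of a vertex of $X$, so it is within distance two of all of $X$. The algorithm therefore scans $N[z]$. This gives $(p/2)^{d+1}$ scans of cost at least $p$ each. ∎

These graphs are artificial, and the proposition does not affect the running times measured in [10].

The factor $n^d\Delta$ in our algorithm comes from the next lemma, which is in the spirit of the one-inclusion argument of [18]. For a set $Z$ and a trace $Y$ on $Z$, let $w(Z,Y)$ be the first vertex with that trace in a fixed numbering of $V$. Call a set $X$ *suspect* if $x\in N[w(X\setminus\{x\},Y)]$ for some $x\in X$ and some trace $Y$ on $X\setminus\{x\}$.

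**Lemma 2.** *A covered set that is not suspect is shattered. For fixed $\ell\ge1$, the suspect $\ell$-subsets of a set $U\subseteq V$ can be listed in time $\tilde O(|U|^{\ell-1}\Delta)$.*

*Proof.* Let $X$ be covered and not suspect. Let $Y$ be a trace on $X$ and let $x\in Y$. Then $Y\setminus\{x\}$ is a trace on $X\setminus\{x\}$. The vertex $w(X\setminus\{x\},Y\setminus\{x\})$ does not have $x$ in its closed neighborhood, so its trace on $X$ is $Y\setminus\{x\}$. The traces on $X$ are therefore closed under taking subsets. They include $X$, so $X$ is shattered.

For each $(\ell-1)$-set $Z\subseteq U$, we find the vertices $w(Z,Y)$ in time $O(\Delta)$. For nonempty traces we scan the neighborhoods of the vertices of $Z$. For the empty trace we scan the first $\ell\Delta+1$ vertices of $V$. We then output $Z\cup\{x\}$ for all $x\in(N[w(Z,Y)]\cap U)\setminus Z$, and remove duplicates by sorting. ∎

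An order of $U\subseteq V$ has *crossing number* at most $\kappa$ if, for every $w\in V$, membership in $N[w]$ changes at most $\kappa$ times along the order. The next lemma is the construction of [9, 22]. We include the proof because we need its running time.

**Lemma 3.** *Fix $d\ge2$, and let $U\subseteq V$ have size $u\ge1$. In time $\tilde O(u^3+u^{3-1/d}\Delta)$, we can either correctly report that $\mathrm{VCdim}(G)>d$, or order $U$ with crossing number $O(u^{1-1/d}+\log n)$.*

*Proof.* Consider the $r$ vertices $w$ with a nonempty trace on $U$. Each has a counter $b_w$, initially 0. Put $M=\max_wb_w$ and $W=\sum_w2^{b_w}$, and give $w$ the rounded weight $\hat w=\lceil r2^{b_w-M}\rceil\in[r]$. Since $W\ge2^M$, the total rounded weight $\hat W$ is at most $2r2^{-M}W$. We say that $w$ *separates* two vertices if $N[w]$ contains exactly one of them.

Initially all vertices of $U$ are active. While there are $j\ge2$ active vertices, select the active pair whose separating vertices have the least total rounded weight.

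Consider the set system whose points are $\hat w$ copies of each $w$, and in which each active vertex $x$ defines the range of all copies of vertices of $N[x]$. Its VC-dimension is at most $\mathrm{VCdim}(G)$. So if the least weight exceeds $c_d\hat W/j^{1/d}$, Fact 1 allows us to report that $\mathrm{VCdim}(G)>d$. Otherwise we join the pair by an edge, deactivate one of its vertices, and increment the counters of the separating vertices.

This step increases $W$ by at most $(2^M/r)\,c_d\hat W/j^{1/d}\le2c_dW/j^{1/d}$. Hence we always have $2^M\le W\le r\exp(O(u^{1-1/d}))$. At the end, the edges form a spanning tree of $U$, and $w$ separates the ends of $b_w$ of them. A preorder of this tree has crossing number at most $2M$.

We maintain the weights of all pairs in a table, so a selection costs $O(u^2)$. A change of $\hat w$ costs $O(u\,|N[w]\cap U|)$. It happens only when $b_w$ or $M$ increases, that is, at most $2M$ times. Since $\sum_w|N[w]\cap U|\le u\Delta$, the time bound follows. ∎

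**Lemma 4.** *For each $w$ in a finite set and each $j\in[D]$, let $\varphi_{w,j}:[u]\to\{0,1\}$ be given by the list of the at most $s_w$ points at which it changes value, with $\varphi_{w,j}(0)=0$. After preprocessing in time $\tilde O(\sum_ws_w^D)$, we can evaluate $\sum_w\prod_j\varphi_{w,j}(z_j)$ at any $z\in[u]^D$ in time $\tilde O(1)$.*

*Proof.* Put $\partial\varphi(p)=\varphi(p)-\varphi(p-1)$. The required value is
$$\sum_w\ \sum_{p_1\le z_1,\dots,p_D\le z_D}\ \prod_j\partial\varphi_{w,j}(p_j).$$
This is a dominance sum over at most $\sum_ws_w^D$ points of weight $\pm1$ in dimension $D$. A range tree [6] answers such queries within the stated bounds. ∎

## 5 Algorithm

### 5.1 Outline of the method

**Theorem 5.** *Fix $d\ge3$. A deterministic combinatorial algorithm computes $\mathrm{VCdim}(G)$, or correctly reports that it exceeds $d$, in time*
$$\tilde O\bigl(\min\{n^d\Delta,\ (n+m)\Delta^d\}\bigr).$$

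Since $m\le n\Delta$, the second term is $O(n\Delta^{d+1})$. Running the algorithm for $d=3,4,\dots$ computes the VC-dimension without knowing it in advance.

*Proof.* For a set $X$, let $T(X)$ be the number of vertices $w$ with $X\subseteq N[w]$. The following procedure searches a set $U\subseteq V$ of size $u$.

1. Order $U$ by Lemma 3. If the lemma reports that $\mathrm{VCdim}(G)>d$, stop.
2. Build a structure that returns $T(X)$ for every $X\subseteq U$ with $|X|\le D$.
3. For each $\ell\in[D]$, list the suspect $\ell$-subsets of $U$. Accept $\ell$ if one of them is shattered, or if
$$\sum_{\substack{X\subseteq U\text{ suspect}\\|X|=\ell}}T(X)\ <\ \sum_{w\in V}\binom{|N[w]\cap U|}{\ell}.\tag{1}$$

The right-hand side of (1) is the sum of $T(X)$ over all $\ell$-subsets of $U$. So (1) holds exactly when some covered $\ell$-subset is not suspect. By Lemma 2 such a set is shattered. Conversely, every shattered set is covered. Hence $\ell$ is accepted if and only if $U$ contains a shattered $\ell$-set.

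Step 1 takes time $\tilde O(u^d\Delta)$, because $d\ge3$. Let $\kappa=\tilde O(u^{1-1/d})$ be the crossing number that it achieves.

In Step 2, we apply Lemma 4 to the vertices $w$ with a nonempty trace on $U$. Every $\varphi_{w,j}$ is the indicator function of $N[w]$ on the ordered set $U$. Queries with repeated coordinates give $T(X)$ for nonempty sets of size less than $D$, and $T(\emptyset)=n$. We can take $s_w=\min\{\kappa+1,\,2|N[w]\cap U|\}$, so
$$\sum_ws_w^{d+1}\le(\kappa+1)^d\cdot2u\Delta=\tilde O(u^d\Delta).$$

In Step 3, there are $O(u^d\Delta)$ suspect sets. As in [12], inclusion–exclusion on the values of $T$ gives the number of vertices with each trace. Each suspect set is thus tested in time $\tilde O(1)$.

The whole procedure takes time $\tilde O(u^d\Delta)$, and $U=V$ gives the first bound. Alternatively, since shattered sets are covered, we can run it on $U=N[v]$ for every $v$. This takes time
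$$\tilde O\Bigl(\sum_v\deg(v)^d\Delta\Bigr)=\tilde O\bigl((n+m)\Delta^d\bigr).$$
We choose the cheaper option. ∎

### 5.2 Monotone circuits

For $Y\subseteq[D]$, say that $w$ *realizes* $Y$ on a tuple $x\in V^D$ if $\{j:x_j\in N[w]\}=Y$. A tuple lists a shattered $D$-set exactly when every $Y$ is realized on it.

*Proof of Theorem 2(2).* Lemma 3, with $D$ in place of $d$, orders $V$ with crossing number $\kappa=O(n^{1-1/D})$. The tuples on which $w$ realizes $Y$ form a union of $O(\kappa^D)$ products of intervals. Hence they form a union of $O(\kappa^D\log^Dn)$ products of dyadic intervals.

For every $Y$ and every dyadic product, compute the OR of the inputs of those $w$ whose decomposition for $Y$ uses this product. This takes $O(n\kappa^D\log^Dn)=O(n^D\log^Dn)$ gates.

A tuple lies in $O(\log^Dn)$ dyadic products. With that many further gates, we can therefore decide whether its vertices belong to $U$ and every $Y$ is realized on it by a vertex of $U$. The output is the OR over all $n^D$ tuples. ∎

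### 5.3 Algebraic speed-up

Whether $Y$ is realized on a tuple depends on all $D$ coordinates, so hyperclique algorithms do not apply directly. We show that on most small boxes, each vertex $w$ ignores one coordinate.

**Theorem 6.** *Fix $d\ge3$. Suppose that $(d+1)$-hypercliques in $d$-uniform hypergraphs can be detected in time $O(N^{d+1-\alpha})$, where $0<\alpha\le1$. Then $d$-VC can be solved in time*
$$\tilde O\bigl(n^{\,d+1-\alpha/(d(d+2))}\bigr).$$
*In particular, by Fact 3, it can be solved with bounded error in time $O(n^{d+1-\varepsilon_d})$ for some $\varepsilon_d>0$.*

*Proof.* Apply Lemma 3 to $V$, in time $\tilde O(n^{4-1/d})$. Unless it settles the instance, we obtain an order with crossing number $\kappa=O(n^{1-1/d})$. Cut the order into $\lceil n/g\rceil$ intervals of size at most $g=\lceil n^{1/(d(d+2))}\rceil$.

A vertex $w$ *splits* an interval if $N[w]$ contains some but not all of it. Each vertex splits at most $\kappa$ intervals. A *box* is a product $J_1\times\dots\times J_D$ of these intervals. It is *bad* if a single vertex splits all of $J_1,\dots,J_D$, and *good* otherwise.

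There are at most $n\kappa^D=O(n^{D-1/d})$ bad boxes, and we can list them within this time. Apply Lemma 4 to the indicator functions of the sets $N[w]$ and of their complements. After preprocessing in time $\tilde O(n^{D-1/d})$, we can test whether a tuple lists a shattered set in time $\tilde O(1)$. We test all tuples in bad boxes, in time $\tilde O(n^{D-1/d}g^D)=\tilde O(n^D/g)$.

Now consider a good box. For $Y\subseteq[D]$ and $i\in[D]$, let $P_{Y,i}(x)$ state that $Y$ is realized on $x$ by a vertex that does not split $J_i$. Within the box, this predicate does not depend on $x_i$.

We evaluate it by Lemma 4 again. For $j\ne i$, we use the same functions as above. We put $\varphi_{w,i}(z)=1$ when the interval containing $z$ lies inside $N[w]$ (if $i\in Y$) or is disjoint from $N[w]$ (if $i\notin Y$). This function changes value $O(\kappa)$ times. Thus, after one global preprocessing in time $\tilde O(n^{D-1/d})$, we can tabulate all the predicates of a box in time $\tilde O(g^{D-1})$.

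Since the box is good, $Y$ is realized on $x$ if and only if $P_{Y,i}(x)$ holds for some $i$. Hence $x$ lists a shattered set if and only if there is a map $\iota:2^{[D]}\to[D]$ such that $P_{Y,\iota(Y)}(x)$ holds for all $Y$.

For each of the constantly many maps $\iota$, we form a $d$-uniform hypergraph on disjoint copies of $J_1,\dots,J_D$. For each $i$, its edges include the tuples $(x_j)_{j\ne i}$ that satisfy $P_{Y,i}$ for all $Y\in\iota^{-1}(i)$, and it has no other edges. Its $D$-hypercliques are exactly the tuples that work for $\iota$. A good box therefore costs $\tilde O(g^{D-\alpha})$, including $O(\log n)$ repetitions if the hyperclique algorithm is randomized.

There are $O((n/g)^D)$ boxes, so the total time is $\tilde O(n^D/g^\alpha)$. This absorbs all the preprocessing, as $D\ge4$. ∎

## 6 Conclusion

For fixed $d\ge7$, the exponent $d+1$ is optimal for monotone circuits and, under the combinatorial $k$-Clique hypothesis, for combinatorial algorithms. Algebraic algorithms can go below it. We do not know whether the combinatorial lower bound extends to $3\le d\le6$, which is the rest of the range observed in [10]. The gap of $\Delta^{O(\log d/d)}$ between Theorems 3 and 5 also remains open, as does the true exponent for unrestricted algorithms. We have not implemented our algorithms, and their hidden constants grow quickly with $d$.

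## Appendix A Proofs of Theorems 3 and 4

### A.1 Superposing many instances

We now let many instances share the same elements, and use a code to keep them from interfering. Fix integers with $2\le h\le t$, $h\le y<D$ and $D\ge4$, such that
$$\binom{D-h}{y-h}\ge\binom{ty}{h},\qquad 2^{D-y}>1+\sum_{j=0}^h\binom{ty}{j},\qquad D^2\Bigl(1+\frac{hD}{t}\Bigr)^t<2^D-D-1.\tag{2}$$

The *positions* are now the pairs in $[D]\times[t]$, and a *test* is any set $S$ of $h$ positions. An *instance* over $[\nu]$ specifies a relation $R_S\subseteq[\nu]^S$ for every test $S$. A *solution* is a map $a$ from the positions to $[\nu]$ such that $a|_S\in R_S$ for all $S$.

**Lemma 5.** *Let $\mathcal C\subseteq Q^D$ be a nonempty set of words, any two of which agree in fewer than $y$ coordinates. Suppose that each letter occurs at each coordinate in at most $\mu$ words. Given an instance $(R^c_S)_S$ over $[\nu]$ for each $c\in\mathcal C$, we can construct a graph that has VC-dimension at least $D$ if and only if one of the instances has a solution. The graph has $O(|Q|\nu^t+|\mathcal C|\nu^h)$ vertices and maximum degree $O(\nu^t+\mu\nu^h)$. It is built in time $O(|Q|\nu^t+|\mathcal C|\nu^{t+h})$.*

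*Proof.* Give the tests distinct labels $Y_S\subseteq[D]$ of size $y$, such that $Y_S$ contains the first coordinates of all positions in $S$. This is possible by Hall's theorem and the first inequality of (2). Indeed, each test has at least $\binom{D-h}{y-h}$ candidates, and each $y$-set is a candidate for $\binom{ty}{h}$ tests.

The *elements* are the triples $(i,b,a)\in[D]\times Q\times[\nu]^t$, and $i$ is called the *part* of the element. For $c\in\mathcal C$ and $Y\subseteq[D]$, let $A(c,Y)$ be the set of elements $(i,c_i,a)$ with $i\in Y$. Each word $c$ has the following witnesses.

- For each $Y$ that is not a label, a free witness is adjacent to all of $A(c,Y)$.
- For each test $S$ and each $\rho\in R_S^c$, a test witness is adjacent to the elements $(i,c_i,a)\in A(c,Y_S)$ such that $a_j=\rho(i,j)$ whenever $(i,j)\in S$.

The bounds on size, degree and time follow from this description. If $a$ solves the instance of $c$, the elements $(i,c_i,a(i,\cdot))$ for $i\in[D]$ form a shattered set. Conversely, let $X$ be a shattered set of size $D$.

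*$X$ consists of elements.* Otherwise, by Lemma 1, it consists of witnesses, and the elements produce at least $2^D-D-1$ traces on it. Only elements $(i,b,a)$ for which $b$ is the $i$-th letter of the word of a witness in $X$ can have a nonempty trace. This leaves at most $D^2$ pairs $(i,b)$.

Fix such a pair, and let $s_j$ count the witnesses in $X$ whose test contains $(i,j)$. Then $\sum_js_j\le hD$. As in Claim 1, the pair produces at most $\prod_j(1+s_j)\le(1+hD/t)^t$ traces. This contradicts the third inequality of (2).

Since $X$ is covered, we now have $X\subseteq A(c,[D])$ for some word $c$.

*$X$ meets every part.* Let $I$ be the set of parts that it meets, and suppose that $|I|<D$. Choose $Z\subsetneq X$ with one element in each of these parts, and choose $x\in X\setminus Z$. A free witness adjacent to all of $Z$ is adjacent to all of $X$. So the trace $X\setminus\{x\}$ comes from a test witness. The label of that witness contains $I$, which gives $|I|\le y$.

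Consider any witness adjacent to all of $Z$. Its word agrees with $c$ on $I$, and the values that it prescribes in $I\times[t]$ are those of $Z$. Its trace on $X$ is therefore determined by $S\cap(I\times[t])$, where we take $S=\emptyset$ for a free witness. This allows at most $\sum_{j=0}^h\binom{ty}{j}$ traces. But the witnesses must produce at least $2^{D-|I|}-1\ge2^{D-y}-1$ traces containing $Z$. This contradicts the second inequality of (2).

*$X$ encodes a solution.* Write $X=\{(i,c_i,a(i,\cdot)):i\in[D]\}$, and identify its subsets with the subsets of $[D]$. Let $S$ be a test. A witness with trace $Y_S$ has a word that agrees with $c$ in $y$ coordinates, so its word is $c$. The free witnesses of $c$ have traces that are not labels. Hence it is a test witness whose label contains $Y_S$. As labels are distinct and of equal size, its test is $S$, and its values are $a|_S$. Thus $a|_S\in R_S^c$. ∎

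### A.2 Proof of Theorem 4

Take $t=h$ and $y=h+1$. All of (2) holds when $D$ is large in terms of $h$. Use a single word over a one-letter alphabet, and let $\nu=N$. Let $R_S$ consist of the assignments whose $h$ values form an edge of the hypergraph. The solutions are the ordered $hD$-hypercliques. Lemma 5 produces a graph on $O(N^h)$ vertices in time $O(N^{2h})$. ∎

### A.3 Proof of Theorem 3

Take $h=2$, $t=\lfloor D/4\rfloor$, $y=D-\lceil4\log D\rceil$ and $k=tD$. For large $D$, the inequalities (2) hold because
$$\binom{D-2}{D-y}\ge\binom{D-2}{5}\ge D^4,\qquad 2^{D-y}\ge D^4,\qquad ty\le\frac{D^2}{4},\qquad\Bigl(1+\frac{2D}{t}\Bigr)^t\le9^{D/4}\le2^{0.8D}.$$

Let $F$ be a graph on $N$ vertices, and put
$$\beta=\frac1\gamma-1,\qquad\theta=\frac{1-2/t}{y-1},\qquad\eta=\min\{\beta,\theta\},\qquad\Lambda=D+\beta+\eta(y-1).$$
Let $\nu=\lceil2N^{D/\Lambda}\rceil$ and $B=\nu^t$. Then $(2N)^k\le B^\Lambda=O(N^k)$.

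*The code.* Choose a prime $q$ between $D+B^\eta$ and $2(D+B^\eta)$. Let $s=\lceil B^{\beta-\eta}\rceil$ and $Q=[s]\times\mathbb F_q$. The words are $((\sigma,f(1)),\dots,(\sigma,f(D)))$, where $\sigma\in[s]$ and $f$ is a polynomial over $\mathbb F_q$ of degree less than $y$. Two distinct words agree in fewer than $y$ coordinates. Moreover,
$$\mu=q^{y-1},\qquad|\mathcal C|=sq^y\ge B^{\Lambda-D}\ge(2N/\nu)^k.$$

*The instances.* Split $V(F)$ into $\lceil N/\nu\rceil$ groups of at most $\nu$ vertices. Each assignment of a group to each of the $k$ positions defines an instance. In it, a value denotes a vertex of the assigned group, and the relations express adjacency in $F$. One of these instances has a solution if and only if $F$ has a $k$-clique. There are $\lceil N/\nu\rceil^k\le|\mathcal C|$ of them, so each can be given its own word. The remaining words receive empty relations.

*The graph.* Since $\eta\le\theta$, we have $\mu\nu^2=O(B)$. Lemma 5 thus gives a graph with maximum degree $O(B)$ and with $O(sqB)=O(B^{1/\gamma})$ vertices. We add isolated vertices until $n=\Theta(B^{1/\gamma})$ and the maximum degree is at most $n^\gamma$. This does not affect the answer, as the graph already has an isolated free witness. The construction takes time $O(N^2+B^{2+\beta})$, which is polynomially smaller than $N^k$ because $\Lambda>2+\beta$.

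*The exponent.* We have $N^k=\Theta(n^{\gamma\Lambda})$, where $\gamma\Lambda=1+\gamma d+\gamma\eta(y-1)$.

- If $\eta=\theta$, then $\gamma\Lambda=1+\gamma(d+1)-2\gamma/t$.
- If $\eta=\beta$, then $1-\gamma=\gamma\beta\le\gamma\theta$, and so $\gamma\Lambda=d+\gamma-(1-\gamma)(d-y)\ge d+\gamma-\gamma\theta(d-y)$.

For large $d$, both $2/t$ and $\theta(d-y)$ are strictly smaller than $5\log d/d$. In either case,
$$\gamma\Lambda>\min\{d+\gamma,\ 1+\gamma(d+1)\}-5\gamma\,\frac{\log d}{d}.$$
The right-hand side is the exponent of $n$ in the assumed running time. The assumed algorithm therefore decides whether $F$ has a $k$-clique in time $O(N^{k-\varepsilon})$ for some $\varepsilon>0$. ∎
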